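# Exact MAP Inference with Global Counts in Time Near-Linear in the Number of States, for Bounded-Treewidth Models with Small Integer or Perturbed Scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** Message passing with auxiliary variables maximises an objective $H(F(\mathbf y),\mathbf G(\mathbf y))$, where $F$ is the score of a bounded-treewidth model on $M$ variables and $\mathbf G$ is a vector of $P$ global statistics with $R$ states. The guarantee of Bauer and Nakajima is $O(MR^2)$, which is $O(M^{2P+1})$ for label counts. We show that, for fixed $P$, treewidth and number of labels, time $\tilde O((M+R)/\varepsilon)$ suffices to compute the best score for every value of $\mathbf G$ up to $\varepsilon$ times its Lagrangian duality gap. This holds for all integer factors. We then consider models with finite factors in which the statistics are counts over single variables and the factors at each variable vary by at most $B$ in total. For these models the gap is $O(B\log M)$, and we obtain two exact algorithms. For integer scores the worst-case time is $\tilde O(BM^P)$. For real scores with independent bounded unary perturbations of density at most $\phi$, the expected time is $\tilde O(B\phi M^P)$. Both allow any $H$ that is non-decreasing in the score, and the exponent $P$ is optimal when $H$ is a black box. The main tool is a near-linear algorithm for $(\max,+)$-convolution of nearly concave tables in any fixed dimension.

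**Index Terms:** MAP inference, high order potentials, $(\max,+)$-convolution, cap coverings, smoothed analysis.

## I. Introduction

Many inference tasks in structured prediction combine a tractable graphical model with a few global statistics of the labelling. Examples are the training of structural support vector machines with slack scaling or a non-decomposable loss [3], the evaluation of generalisation bounds [4], and decoding under constraints on label counts. The global term connects all variables, so the junction tree algorithm does not apply directly.

Building on [2], Bauer and Nakajima [1] gave one exact algorithm for all of these tasks. Their messages are tables indexed by partial sums of the statistics. With $M$ variables and tables of size $R$, the running time is $O(MR^2)$. This is polynomial, but much larger than the linear cost of ordinary inference. For the $F_1$-loss the bound is $O(M^5)$, and each further count multiplies it by $M^2$.

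Reading the model and looking once at each value of the statistics takes only $O(M+R)$ steps. We ask when inference can be about that fast. For unrestricted scores, the table computed by message passing can be an arbitrary $(\max,+)$-convolution. No near-linear algorithm is known for that problem, and truly subquadratic time was reached only recently [5].

In this paper, we bound the cost of inference in terms of the Lagrangian duality gap. Throughout, the number $P$ of statistics, the treewidth and the number of labels are fixed.

1. For arbitrary integer factors, including hard constraints, the final table can be computed in time $\tilde O((M+R)/\varepsilon)$, with an error in each entry of at most $\varepsilon$ times the gap of that entry (Theorem 2). This rests on a convolution algorithm for tables of any fixed dimension (Theorem 1).
2. Suppose that the factors are finite, that those at each variable vary by at most $B$ in total, and that the statistics are sums of small integers over single variables. Then all gaps are $O(B\log M)$ (Theorem 3). With integer scores, exact inference therefore takes time $\tilde O(BM^P)$ (Corollary 1).
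3. For the same models with real scores, independent bounded unary perturbations of density at most $\phi$ give exact inference in expected time $\tilde O(B\phi M^P)$ (Theorem 4). The algorithm is correct for every outcome of the perturbation.

For constant $B$ and $\phi$, slack scaling with the Hamming loss thus takes near-linear time on these models, and the $F_\beta$-loss takes near-quadratic time.

Section II states the problem and Section III presents the algorithms. Section IV applies them to the use cases of [1], and Section V discusses earlier work. Section VI examines optimality, and Section VII concludes. The main proofs are in the appendices.

## II. Problem Setting

Let $\mathbf y=(y_1,\dots,y_M)$ be variables with at most $N$ labels each. We are given a clique tree of width $\tau$ and size $O(M)$, and $O(M)$ factors whose scopes lie in its cliques:
$$F(\mathbf y)=\sum_t f_t(\mathbf y),\qquad \mathbf G(\mathbf y)=\sum_t \mathbf g_t(\mathbf y).$$
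Here $f_t$ takes values in $\mathbb R\cup\{-\infty\}$ and $\mathbf g_t$ takes values in $\mathbb Z^P$. A labelling is feasible if its score is finite. The following is the problem of [1] with integer statistics.

**Problem 1.** Given a function $H:\mathbb R\times\mathbb Z^P\to\mathbb R\cup\{-\infty\}$ that is non-decreasing in its first argument, maximise $H(F(\mathbf y),\mathbf G(\mathbf y))$ over the feasible labellings.

Let $r_{t,p}$ be the difference between the largest and the smallest value of coordinate $p$ of $\mathbf g_t$. All values of $\mathbf G$ lie in a box with
$$R=\prod_{p=1}^P\Big(1+\sum_t r_{t,p}\Big)$$
lattice points. Problem 1 reduces to computing the *profile*
$$\mu(\mathbf l)=\max\{F(\mathbf y):\mathbf G(\mathbf y)=\mathbf l\},$$
maximising $H(\mu(\mathbf l),\mathbf l)$, and backtracking.

**Definition 1 (Envelope and gap).** A *table* is a function $a:\mathbb Z^P\to\mathbb R\cup\{-\infty\}$ that is finite only on a finite set, its *support*. Its *envelope* $\hat a$ is its least concave majorant on the convex hull of the support. Its *gap* at a support point $x$ is $\hat a(x)-a(x)$.

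We write $\gamma(\mathbf l)$ for the gap of the profile. This is the duality gap of the Lagrangian relaxation of the constraint $\mathbf G(\mathbf y)=\mathbf l$.

**Definition 2 ($B$-regularity).** Let $B\ge1$. An instance is *$B$-regular* if:

1. all $f_t$ are finite;
2. for each variable, the ranges $\max f_t-\min f_t$ of the factors containing it sum to at most $B$;
3. $\mathbf G(\mathbf y)=\sum_m\mathbf g_m(y_m)$ with $\mathbf g_m(y_m)\in\{0,\dots,T\}^P$ for a constant $T$.

A model of bounded degree with bounded potentials and label counts is regular. No condition is placed on the signs of the interactions, and they need not be weak. Regular instances have $R=O(M^P)$.

We treat $P,\tau,N$ and $T$ as constants. For integer scores, $W$ bounds the absolute value of the finite entries. The notation $\tilde O$ hides powers of the logarithms of $M$, $W$, $B$, the table sizes and the inverse accuracy, with exponents that depend only on $P$. One evaluation of $H$ costs one step. For real scores, arithmetic, comparison and rounding cost one step each.

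## III. Exact Inference for Problem 1

### A. Algorithmic Core Idea for a Single Convolution

The expensive operation in message passing is
$$c(z)=(a\oplus b)(z)=\max_{x+x'=z}\big(a(x)+b(x')\big).$$
If all entries lie in a short interval, we can round them, treat the value as one more coordinate, and use fast ordinary convolution. The entries of a message, however, spread over an interval that grows with $M$.

Subtracting the same linear function from $a$ and $b$ leaves the maximising pairs unchanged. For a slope $\lambda\in\mathbb R^P$, put
$$\sigma_a(\lambda)=\max_x\big(a(x)-\lambda\cdot x\big),\qquad a_\lambda(x)=\sigma_a(\lambda)+\lambda\cdot x-a(x)\ge0 .$$
Define $\hat a_\lambda$ in the same way, with $\hat a(x)$ in place of $a(x)$. Since $\sigma_c=\sigma_a+\sigma_b$, for $z=x+x'$ we have
$$a_\lambda(x)+b_\lambda(x')=\hat c_\lambda(z)+\big(\hat c(z)-a(x)-b(x')\big).\tag{1}$$
The function $\hat c_\lambda$ is convex and non-negative. We call
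$$S(\lambda,h)=\{z:\hat c_\lambda(z)\le h\}$$
a *section*. If $z$ lies in this section and has gap at most $h$, then by (1) its best pair satisfies $a_\lambda(x),b_\lambda(x')\le2h$. One slope therefore reduces a whole section to a convolution of small numbers.

It remains to cover all outputs by sections of small total size. In several dimensions, sections can be long and thin, and many of them can meet at one point. Nevertheless, a greedy choice of slopes has linear total size (Lemma 2 in Appendix A). Each section is the base of a cap under the graph of $\hat c$. Half-size copies of the chosen caps turn out to be disjoint, and they all lie in a layer of thickness $h$.

For $\rho\ge1$, call $\tilde a$ a *$\rho$-approximation* of $a$ if the two tables have the same support and, on that support,
$$\tilde a\le a\qquad\text{and}\qquad \hat a-\tilde a\le\rho\,(\hat a-a).$$

**Theorem 1.** *Let $a,b$ be integer tables such that the support of $a\oplus b$ lies in a box with $V$ lattice points, and let $0<\theta\le1$. An integer $(1+\theta)$-approximation of $a\oplus b$ can be computed deterministically in time $\tilde O(V/\theta)$.*

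The proof is in Appendix A.

### B. Message Passing Algorithm on Clique Trees

By [6], the clique tree can be turned in linear time into a rooted binary tree decomposition with $O(M)$ nodes, $D=O(\log M)$ levels and at most $3\tau+3$ variables per node. We assign each factor to one node $i$ whose variable set $C_i$ contains its scope.

For an assignment $s$ of $C_i$, let $f_i(s)$ and $\mathbf g_i(s)$ be the sums of the factors assigned to $i$. If $i$ has children $j$ and $k$, its beliefs and messages are
$$\beta_{i,s}(\mathbf l)=f_i(s)+(\mu_{j,s}\oplus\mu_{k,s})(\mathbf l-\mathbf g_i(s)),\qquad \mu_{i,s'}=\max_{s\sim s'}\beta_{i,s}.\tag{2}$$
Here $s'$ is an assignment of the parent node, and $s\sim s'$ means agreement on the shared variables. A missing child contributes the table with the single entry $0\mapsto0$. Tables with empty support are discarded. At the root, the maximum over all $s$ is the profile $\mu$.

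> **Algorithm 1: Upward pass with accuracy $\varepsilon$**
>
> 1. Balance the clique tree and set $\theta=\varepsilon/(2D)$.
> 2. Evaluate (2) from the leaves to the root, using Theorem 1 for each convolution.
> 3. Return all computed tables, including the root table $\tilde\mu$.

Rounding errors could add up over all $O(M)$ nodes. Errors measured relative to the gap compound only along a path of length $D$, which gives the following result (Appendix B).

**Theorem 2.** *Let all $f_t$ take values in $\mathbb Z\cup\{-\infty\}$, and let $0<\varepsilon\le1$. Algorithm 1 computes a $(1+\varepsilon)$-approximation of every table in (2) in deterministic time $\tilde O((M+R)/\varepsilon)$. In particular, on the support of $\mu$,*
$$\mu(\mathbf l)-\varepsilon\gamma(\mathbf l)\le\tilde\mu(\mathbf l)\le\mu(\mathbf l).$$
*For any one such $\mathbf l$, a labelling with $\mathbf G(\mathbf y)=\mathbf l$ and $F(\mathbf y)\ge\tilde\mu(\mathbf l)$ is found in time $\tilde O(M+R)$. Problem 1 can be solved exactly in time $\tilde O\big((M+R)(1+\max_{\mathbf l}\gamma(\mathbf l))\big)$.*

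In general the gap can grow linearly with $M$. On regular instances it cannot. The Lagrangian optimum is a mixture of labellings, and these can be spliced into one labelling along $O(\log M)$ cliques. A few further changes then restore the statistics exactly (Appendix C).

**Theorem 3.** *On a $B$-regular instance, $\gamma(\mathbf l)=O(B\log M)$ for every attainable $\mathbf l$.*

**Corollary 1.** *Consider a $B$-regular instance of Problem 1 with optimal value $p^*$.*

*(a) If the factors $f_t$ are integer-valued, an optimal labelling can be found deterministically in time $\tilde O(BM^P)$.*

*(b) For real factors and $0<e\le1$, time $\tilde O(BM^P/e)$ suffices to compute, for every table $t$ in (2), a table $\tilde t$ with $t-e\le\tilde t\le t$. In the same time one finds a labelling with $H(F(\mathbf y)+e,\mathbf G(\mathbf y))\ge p^*$.*

### C. Exact Inference with Real Scores

Even with random scores, the best labelling typically beats the next one by only about $1/M$. Applying Corollary 1(b) at that accuracy would cost another factor of $M$. We therefore increase the accuracy gradually and fix each variable once its label is certain. At accuracy $e$, a table entry costs about $1/e$, but only about an $e$-fraction of the variables is still free.

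To break ties in $H$, we compare the keys
$$K(u,\mathbf l)=\big(H(u,\mathbf l),\,u\big)$$
lexicographically. The key is strictly increasing in $u$, and a labelling with the largest key solves Problem 1.

> **Algorithm 2: Exact inference on a regular instance**
>
> For $e=1,\frac12,\frac14,\dots,2^{-J}$, where $J=\lceil(2P+1)\log_2M\rceil$, and while free variables remain:
>
> 1. Compute all tables of the current instance to accuracy $e$ by Corollary 1(b).
> 2. Mark each root entry $\mathbf l$ with $K(\tilde\mu(\mathbf l)+e,\mathbf l)\ge\max_{\mathbf l'}K(\tilde\mu(\mathbf l')-e,\mathbf l')$.
> 3. Pass the marks down the tree along nearly optimal choices, as specified in Appendix D.
> 4. Keep a label only if it occurs in an assignment $s$ for which some $\beta_{i,s}$ has a marked entry. Fix the variables with one label left and remove them from the instance.
>
> Solve the remaining instance with the algorithm of [1].

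**Theorem 4.** *Fix a $B$-regular instance with real factors, including the function $H$. Add $\sum_m\xi_{m,y_m}$ to its score, where the $\xi_{m,a}$ are independent random variables in $[-1,1]$ with densities at most $\phi$. Algorithm 2 always returns an optimal labelling of the perturbed instance. Its expected running time is $\tilde O(B\phi M^P)$.*

The proof is in Appendix D. The algorithm does not need to know $\phi$, and $H$ need not be continuous.

## IV. General Use Cases

The statements in this section concern regular instances with integer or perturbed scores, and we take $B$ and $\phi$ to be constant. Table I compares the bounds. Its third column uses the observation that small subtrees have small tables. Its fourth column treats an integer score as one more statistic and multiplies generating functions by FFT.

**Table I.** Dependence of the running time on $M$.

| Statistics | Bound in [1] | Counting table sizes | FFT, integer scores | This paper |
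|---|---|---|---|---|
| one count | $O(M^3)$ | $O(M^2)$ | $\tilde O(M^2)$ | $\tilde O(M)$ |
| two counts | $O(M^5)$ | $O(M^4)$ | $\tilde O(M^3)$ | $\tilde O(M^2)$ |
| $P$ counts | $O(M^{2P+1})$ | $O(M^{2P})$ | $\tilde O(M^{P+1})$ | $\tilde O(M^P)$ |

### A. Loss Augmented Inference

For a loss $\eta(\mathbf G)\ge0$, margin scaling has $H(u,\mathbf l)=u+\eta(\mathbf l)$ and slack scaling has $H(u,\mathbf l)=u\,\eta(\mathbf l)$. As in [1], the offset that involves the ground truth is a constant in $F$. In Theorem 4 this constant is fixed before the perturbation.

In tagging and segmentation, the Hamming, recall and label-count losses depend on one count, so both formulations take time $\tilde O(M)$. Precision, $F_\beta$ and intersection over union depend on the numbers of true and false positives and take time $\tilde O(M^2)$.

### B. Evaluating Generalisation Bounds

The bound of [4] requires maximising a loss multiplied by the indicator of a margin violation. For the $F_1$-loss, this is shown in [1] to be an instance of Problem 1 with $P=2$, at cost $O(M^5)$. Our results allow the discontinuous indicator and give $\tilde O(M^2)$.

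### C. Globally Constrained MAP Inference

Any constraint $\mathbf G(\mathbf y)\in\mathcal L$ is expressed by setting $H(u,\mathbf l)=u$ on $\mathcal L$ and $-\infty$ elsewhere. Arbitrary constraints on the full label histogram therefore cost $\tilde O(M^{N-1})$. For example, a minimum cut into $k$ parts of prescribed sizes, in an unweighted graph of bounded degree with a given tree decomposition of bounded width, takes time $\tilde O(M^{k-1})$ for fixed $k\ge2$.

## V. Related Works

The problem and the recursion (2) come from [1], [2]. When the score has only unary terms, faster methods based on sorting are known [7], [8]. Tarlow et al. [9] use balanced trees and the FFT for sum-product inference with cardinality potentials. Kumabe et al. [10] avoid $(\max,+)$-convolution for knapsack problems on trees. Their bound is linear in the capacity, but it is multiplied by a power of $M$ that depends on the constraint. Eiben et al. [11] reduce bisection on bounded-treewidth graphs to convolution through balanced decompositions.

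The closest algorithmic results concern one dimension. Bateni et al. [12] solve tree separability in near-linear time for bounded degrees and weights, using a logarithmic bound on the size of a cut. Bringmann and Cassis [13] convolve integer sequences of length $n$ that lie within $\Delta$ of convex functions in time $\tilde O(n\Delta)$. For a single 0/1 count, their algorithm could replace Theorem 1 in Corollary 1(a). Theorem 1 covers every fixed dimension and arbitrary supports, and it bounds the error of each entry by that entry's own gap. The last property is what lets us handle real scores without losing a power of $M$. Algorithms for bounded monotone sequences [14], [15] need no concavity, but they are not near-linear.

Lemma 2 adapts the cap covering method of Ewald, Larman and Rogers [16] and Bárány and Larman [17] to lattice points. The proof of Theorem 3 combines rounding in the style of Shapley and Folkman with the Steinitz argument of Eisenbrand and Weismantel [18].

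Theorem 4 uses the isolation argument of [19]. Increasing the precision adaptively, and shrinking a random knapsack instance to a core, appear in the work of Beier and Vöcking [20], [21]. Here the shrinking of the instance pays for the growing precision, for interacting variables and an arbitrary monotone $H$.

## VI. Optimality of the Time Complexity

**Proposition 1.** *If $H$ is accessed only by evaluation, any algorithm that solves regular instances with probability at least $2/3$ needs $\Omega(M^P)$ evaluations, with or without perturbation.*

*Proof.* Take binary variables with zero scores, split them into $P$ groups of nearly equal size, and let $\mathbf G$ count the ones in each group. Let $H(u,\mathbf l)$ be $1$ at one hidden value $\mathbf l_0$ and $0$ elsewhere. Solving the instance is an unstructured search among $\Omega(M^P)$ values. ∎

This makes no claim about a particular explicit loss such as $F_1$.

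**Proposition 2.** *Computing the exact profile of a binary chain with one count and unrestricted finite integer scores is at least as hard as $(\max,+)$-convolution.*

*Proof.* Let $a_0,\dots,a_n$ and $b_0,\dots,b_n$ be given, normalised so that $a_0=b_0=0$. In the first half of a chain of length $2n$, use unary scores $(a_i-a_{i-1})y_i$ and a large penalty whenever $(y_i,y_{i+1})=(0,1)$. Encode $b$ in the second half in the same way, and let $\mathbf G$ count the ones. An optimal labelling for any count has the form $1^i0^{n-i}1^j0^{n-j}$. Hence $\mu=a\oplus b$. ∎

Exact profiles in time $\tilde O(M)$, with no factor of $B$, would therefore give a near-linear algorithm for general $(\max,+)$-convolution.

## VII. Conclusion

Message passing with a fixed number of global statistics can be carried out in time near-linear in $M+R$, up to a small fraction of the duality gap. On regular models this gives exact inference with the optimal exponent of $M$ for a black-box global term. The guarantee is worst-case for small integer scores and in expectation for perturbed real scores.

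The logarithmic gap bound does not cover hard local constraints or statistics of several variables at once. For those, Theorem 2 applies with the actual gap. The hidden logarithmic factors grow with $P$, and we have not evaluated the algorithms experimentally.

## Appendix A: Proof of Theorem 1

We use the following known facts. In the first three, $C\subset\mathbb R^n$ is a convex body with centroid $p$.

- **(F1)** For $w\in C$, the point $p-(w-p)/n$ lies in $C$ (Minkowski). Hence an affine function $u$ that is non-negative on $C$ satisfies $u\le(n+1)u(p)$ on $C$. Every halfspace containing $p$ contains at least a third of the volume of $C$ [22].
- **(F2)** $\operatorname{vol}(C-C)\le\binom{2n}{n}\operatorname{vol}C$ [23].
- **(F3)** If the lattice points of $C$ affinely span $\mathbb R^n$, there are at most $n!\operatorname{vol}C+n$ of them [24]. In this case $\operatorname{vol}C\ge1/n!$, so their number is $O(\operatorname{vol}C)$ for fixed $n$.
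- **(F4)** For non-empty $X,X'\subseteq\{0,\dots,U\}$, the sumset $X+X'$ can be computed deterministically in time $|X+X'|\cdot\operatorname{polylog}U$ [25]. Encoding vectors as integers extends this to any fixed dimension.

**Lemma 1.** *Let $t$ be an integer table in a box with $V$ lattice points, given explicitly or as the convolution of two explicit tables. After $\tilde O(V)$ preprocessing, the following hold.*

*(i) For each lattice point $z$ in the domain of $\hat t$, we know $\hat t(z)$ and a slope $\lambda$ with $\hat t_\lambda(z)=0$. If the domain is full-dimensional, $\lambda$ is the slope of a facet of the graph of $\hat t$.*

*(ii) Given $\lambda$ and $h$ of $\tilde O(1)$ bits, we can compute $\sigma_t(\lambda)$ and list the $k$ lattice points with $\hat t_\lambda\le h$ in time $\tilde O(1+k)$.*

*Proof.* An *oracle* for $t$ takes $s\ge0$ and $\lambda$, and maximises $\psi(z)=s\hat t(z)-\lambda\cdot z$ over the domain in time $\tilde O(1)$. An *atlas* stores, for each lattice point of the box, either the data in (i) or a hyperplane separating the point strictly from the domain.

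*From an oracle to an atlas.* Let $\Pi$ be the polytope between the graph of $\hat t$ and the height $\min t-1$, with the minimum taken over the support. Its vertices are integral, so its facets have $\tilde O(1)$ bits. The oracle performs linear optimisation over $\Pi$. By the equivalence of optimisation and separation [26, Ch. 6], we can therefore test membership in $\Pi$ in time $\tilde O(1)$, and find a violated facet or a violated equation of its affine hull.

A test at the lowest height decides whether $z$ is in the domain. If it is, binary search gives the rational number $\hat t(z)$. Separating a point slightly above $(z,\hat t(z))$ then gives an upper facet through $(z,\hat t(z))$. The total time is $\tilde O(V)$.

*From an atlas to an oracle.* We show how to maximise $\psi$ over the lattice points of any sub-box, by a cutting-plane method of the kind used in [27]. Keep the best point seen so far and a polytope $Q$ containing all better lattice points. Work in the affine hull of $Q$, of dimension $n$, with its induced lattice. Let $Q'$ be $Q$ shrunk by a factor of two about its centroid. Lenstra's algorithm [28] finds either a lattice point $z\in Q'$, or a direction in which $Q'$, and hence $Q$, has constant lattice width.

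In the first case, look up $z$ and update the best point. The atlas gives a linear function $u$ with $u(x)>u(z)$ for every better point $x$ of the domain. If $u$ is constant on $Q$, stop. Otherwise intersect $Q$ with $\{u\ge u(z)\}$. The old polytope contains a half-size copy of itself with centroid $z$, so by (F1) the cut removes a constant fraction of its volume. After $\tilde O(1)$ cuts the volume is below $1/n!$. The remaining lattice points then lie in one hyperplane, which further calls to Lenstra's algorithm find.

In the second case, the lattice points of $Q$ lie in $O(1)$ hyperplanes. In both cases we recurse in lower dimension, and the total time is $\tilde O(1)$. Over the whole box this is an oracle, because $\psi$ attains its maximum at a support point. Bisecting boxes and discarding those without a qualifying point gives (ii).

*Construction.* For an explicit table, halve the box and build atlases for the two restrictions recursively. Taking the better of their two answers gives an oracle for $t$, from which we build the atlas of $t$. Each oracle reads only stored atlases, so each of the $O(\log V)$ levels costs $\tilde O(V)$. For $t=a\oplus b$, adding the answers of the oracles for $a$ and $b$ gives an oracle for $t$. ∎

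Now let $c=a\oplus b$, and let $d\le P$ be the dimension of the domain $\Omega$ of $\hat c$. We keep $d$ coordinates that determine the others on $\Omega$. This projection is also injective on the supports of $a$ and $b$. The case $d=0$ is trivial, so we may assume that $\Omega\subset\mathbb R^d$ is full-dimensional and $\operatorname{vol}\Omega\le V$. Put $\kappa=2(P+2)$.

**Lemma 2.** *For $h>0$, one can compute in time $\tilde O(V)$ a set $\Lambda$ of slopes and, for each $\lambda\in\Lambda$, the sets*
$$X_\lambda=\{x:a_\lambda(x)\le(\kappa+1)h\},\qquad X'_\lambda=\{x':b_\lambda(x')\le(\kappa+1)h\},$$
*such that:*

*(i) every lattice point of $\Omega$ lies in $S(\lambda,\kappa h)$ for some $\lambda\in\Lambda$;*

*(ii) the sections $S_\lambda=S(\lambda,2(\kappa+1)h)$ satisfy $X_\lambda+X'_\lambda\subseteq S_\lambda$ and*
$$\sum_{\lambda\in\Lambda}\big|(S_\lambda-S_\lambda)\cap\mathbb Z^d\big|=O(V).$$

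*Proof.* Scan the lattice points of $\Omega$. On reaching an uncovered point $z_i$, add its facet slope $\lambda_i$ from Lemma 1 to $\Lambda$, and declare all lattice points of $S(\lambda_i,\kappa h)$ covered. This ensures (i). The inclusion in (ii) follows from (1).

For the sum, define
$$u_i(z,v)=\sigma_c(\lambda_i)+\lambda_i\cdot z-v,\qquad E_i=\{(z,v):z\in\Omega,\ v\le\hat c(z),\ u_i(z,v)\le h\}.$$
Each $u_i$ is non-negative on and below the graph of $\hat c$. Each cap $E_i$ lies in the layer $\hat c(z)-h\le v\le\hat c(z)$, whose volume is at most $hV$. Let $p_i$ be the centroid of $E_i$, and put $E_i'=(E_i+p_i)/2\subseteq E_i$.

We claim that the sets $E_i'$ are pairwise disjoint. Suppose that $q\in E_i'\cap E_j'$ with $i<j$. Then $u_i(q)\le h$, and $q=(p_j+w)/2$ for some $w\in E_j$. Since $u_i(w)\ge0$, we get $u_i(p_j)\le2h$. By (F1) in dimension $d+1$, we have $u_i\le\kappa h$ on all of $E_j$. But $E_j$ contains $(z_j,\hat c(z_j))$, so $z_j\in S(\lambda_i,\kappa h)$. Thus $z_j$ was already covered, a contradiction.

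It follows that $\sum_i\operatorname{vol}E_i\le2^{d+1}hV$. The cap $E_i$ contains the pyramid with apex $(z_i,\hat c(z_i))$ and base $E_i\cap\{u_i=h\}$. This pyramid has volume $h\operatorname{vol}S(\lambda_i,h)/(d+1)$, so
$$\sum_i\operatorname{vol}S(\lambda_i,h)=O(V).$$

The convex function $\hat c_{\lambda_i}$ vanishes at $z_i$. Hence $S_{\lambda_i}$ lies in the dilation of $S(\lambda_i,h)$ about $z_i$ by the factor $2(\kappa+1)$. Moreover, $S_{\lambda_i}$ contains the projection of a facet, and so it contains $d+1$ affinely independent lattice points. The same is then true of $S_{\lambda_i}-S_{\lambda_i}$. Now (F2) and (F3) give (ii).

In particular, the sections $S_\lambda$ contain $O(V)$ lattice points in total, so the scan takes time $\tilde O(V)$ by Lemma 1. To find $X_\lambda$, list the lattice points with $\hat a_\lambda\le(\kappa+1)h$ and test each of them. Adding a zero of $b_\lambda$ maps all listed points into $S_\lambda$, so these lists also have total length $O(V)$. The same applies to $X'_\lambda$. ∎

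*Proof of Theorem 1.* Let $h$ run through $1,2,4,\dots$ until it exceeds the sum of the ranges of $a$ and $b$. For each $h$, apply Lemma 2 and put $\delta=\theta h/4$. For each $\lambda\in\Lambda$, use (F4) to compute
$$\big\{(x,\lceil a_\lambda(x)/\delta\rceil):x\in X_\lambda\big\}+\big\{(x',\lceil b_\lambda(x')/\delta\rceil):x'\in X'_\lambda\big\}.$$
The first part of each element lies in $S_\lambda$, and the last coordinate takes $O(1/\theta)$ values. The total time is therefore $\tilde O(V/\theta)$.

An element $(z,q)$ proposes the value $\lceil\sigma_c(\lambda)+\lambda\cdot z-\delta q\rceil$ for $z$. Let $\tilde c(z)$ be the largest proposal. A proposal is at most the integer $a(x)+b(x')$ for the pair that produced it, so $\tilde c\le c$.

Let $z$ be a support point of $c$ with gap $g$. Take the smallest scale $h\ge g$ and a slope with $z\in S(\lambda,\kappa h)$. By (1), a best pair for $z$ lies in $X_\lambda\times X'_\lambda$. Its proposal is at least $\lceil c(z)-\theta h/2\rceil$. If $h=1$, this equals $c(z)$. Otherwise $h<2g$, and the proposal is at least $c(z)-\theta g$. ∎

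## Appendix B: Proof of Theorem 2

A $\rho$-approximation agrees with its table wherever the gap is zero, so the two have the same envelope. Consequently, a $\rho'$-approximation of a $\rho$-approximation is a $\rho\rho'$-approximation.

We check that the exact operations in (2) preserve $\rho$-approximations. This is clear for shifts. Let $c=a\oplus b$, and let $(x,x')$ be a best pair for $z$. Then
$$\hat c(z)-\tilde a(x)-\tilde b(x')\le\big[\hat c(z)-\hat a(x)-\hat b(x')\big]+\rho\big[\hat a(x)-a(x)\big]+\rho\big[\hat b(x')-b(x')\big].$$
The three brackets are non-negative and sum to $\hat c(z)-c(z)$. The right side is therefore at most $\rho(\hat c(z)-c(z))$. Similarly, if $c$ is a pointwise maximum that is attained by $a$ at $z$, then
$$\hat c(z)-\tilde a(z)\le\big[\hat c(z)-\hat a(z)\big]+\rho\big[\hat a(z)-a(z)\big]\le\rho\big(\hat c(z)-c(z)\big).$$
By induction, every computed table is a $(1+\theta)^D$-approximation, and $(1+\theta)^D\le1+\varepsilon$.

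The tables of node $i$ lie in a box with $V_i=\prod_p(1+\sum_t r_{t,p})$ points, where $t$ ranges over the factors in the subtree of $i$. Subtrees on one level are disjoint, so expanding the products gives $\sum_i(V_i-1)\le R-1$ on each level. Each node performs at most $N^{3\tau+3}$ convolutions. The total time is $\tilde O((M+R)/\varepsilon)$.

To backtrack from one entry, choose a maximising assignment at each maximum. At each convolution, scan the computed child tables for the best split. Its value is at least the stored entry, and the scan takes $O(V_i)$ steps.

For the exact result, first run the algorithm with $\varepsilon=1$. Lemma 1 gives the largest gap $\Gamma'$ of $\tilde\mu$, which lies between $\max\gamma$ and $2\max\gamma$. A second run with $\varepsilon=1/(\lceil\Gamma'\rceil+1)$ has integer errors smaller than one, so it is exact. ∎

## Appendix C: Proofs of Theorem 3 and Corollary 1

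*Proof of Theorem 3.* Write $(\mathbf l,\hat\mu(\mathbf l))$ as a convex combination of points $(\mathbf G(\mathbf y^j),F(\mathbf y^j))$ with weight vector $\alpha$. Let $v_i(j)\in\mathbb R^{P+1}$ be the contribution of node $i$ of the balanced tree under $\mathbf y^j$.

*Splicing.* We give each node a probability vector $\alpha^i$, initially $\alpha$, and preserve the equations
$$\sum_i\sum_j\alpha^i_j\,v_i(j)=(\mathbf l,\hat\mu(\mathbf l)).\tag{3}$$
We keep a family of disjoint *active* subtrees, in each of which all nodes share one vector. At first the whole tree is active.

Suppose that there are $q$ active subtrees. The choices of their vectors that satisfy (3) form a non-empty polytope, given by $q+P+1$ equations and non-negativity. Move to a vertex of this polytope. It has at most $q+P+1$ non-zero coordinates, so all but at most $P+1$ of the vectors are unit vectors. Retire the subtrees with unit vectors. For each other active subtree, put its root into a set $Z$ and make the subtrees of its children active.

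After $D$ rounds nothing is active, and $|Z|\le(P+1)D$. Let $U$ be the set of variables occurring in nodes of $Z$, and let $u=|U|=O(\log M)$.

Distinct retired subtrees are separated by nodes of $Z$. By the running intersection property, a variable outside $U$ therefore occurs in exactly one retired subtree. Give it its label in the labelling $\mathbf y^j$ selected by that subtree. Label $U$ arbitrarily, and call the result $\mathbf y$.

A factor that avoids $U$ takes exactly the value that it contributes to (3). Every other factor differs from its contribution by at most its range. Hence
$$F(\mathbf y)\ge\hat\mu(\mathbf l)-Bu,\qquad\|\mathbf G(\mathbf y)-\mathbf l\|_\infty\le Tu.$$

*Repair.* Take any $\mathbf y^\circ$ with $\mathbf G(\mathbf y^\circ)=\mathbf l$, and put $d_m=\mathbf g_m(y^\circ_m)-\mathbf g_m(y_m)$. Let $I$ be an inclusion-minimal set with $\sum_{m\in I}d_m=\mathbf l-\mathbf G(\mathbf y)$. Write $\mathbf G(\mathbf y)-\mathbf l$ as a sum of $u$ auxiliary integer vectors of maximum norm at most $T$. Together with the $d_m$ for $m\in I$, these vectors sum to zero.

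By the Steinitz lemma [29], they can be ordered so that all partial sums have norm at most $PT$. The partial sums then take at most $L=(2PT+1)^P$ values. Thus any $L$ consecutive vectors contain a non-empty block with sum zero. By the minimality of $I$, such a block contains an auxiliary vector. Therefore $|I|\le(u+1)L$.

Switching the variables of $I$ to their labels in $\mathbf y^\circ$ restores $\mathbf G=\mathbf l$ and lowers the score by at most $B|I|$. So $\gamma(\mathbf l)\le B\big(u+(u+1)L\big)=O(B\log M)$. ∎

Each table in (2) is the profile of a sub-model obtained by dropping factors and fixing variables. Such a sub-model is again $B$-regular and has treewidth at most $\tau$. Hence one explicit integer $\Gamma=O(B\log M)$ bounds the gaps of all these tables. This remains true after deleting labels.

*Proof of Corollary 1.* Part (a) follows from Theorems 2 and 3.

For (b), subtract from each factor its minimum and keep track of these offsets. If there are $k$ factors, round each of them down to a multiple of $e/(2k)$. This lowers every table by at most $e/2$ and leaves all gaps at most $\Gamma+e/2$. After scaling, the factors are integers of magnitude $O(MB/e)$. Theorem 2 with $\varepsilon=e/(2\Gamma+1)$ adds an error of at most $e/2$. Finally, backtrack from a maximiser of $H(\tilde\mu(\mathbf l)+e,\mathbf l)$. ∎

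## Appendix D: Proof of Theorem 4

The perturbed instance is $(B+2)$-regular, and we take $\Gamma$ for this instance. From now on $F$ includes the perturbation. Within a stage of Algorithm 2, tables refer to the labellings that use only surviving labels.

Suppose that $n$ variables are free. Delete the fixed variables from the original clique tree, and merge each clique that is contained in a neighbour into that neighbour. This leaves at most $n$ cliques and takes time linear in the previous size. After adding up the factors within each clique, there are $O(n)$ factors, each of range $O(nB)$. Every table is still the profile of a sub-model, so its gaps are at most $\Gamma$. By the proof of Corollary 1(b), steps 1 and 2 take time $\tilde O(Bn^P/e)$ and give $t-e\le\tilde t\le t$ for all tables.

**Lemma 3.** *Step 3 can be carried out in time $\tilde O(Bn^P/e)$ so that:*

*(i) if $\mathbf y$ attains a marked root entry, all its labels survive;*

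*(ii) each surviving label is used by some $\mathbf y$ such that $\mathbf G(\mathbf y)$ is marked and $F(\mathbf y)\ge\mu(\mathbf G(\mathbf y))-7De$.*

*Proof.* We describe how marks pass through each operation of (2). Shifts need no comment.

*Maxima.* If entry $z$ of $c=\max_s\beta_s$ is marked, mark entry $z$ of each $\beta_s$ with $\tilde\beta_s(z)\ge\tilde c(z)-e$. This includes every exact maximiser. Every entry marked in this way satisfies $\beta_s(z)\ge c(z)-2e$.

*Convolutions.* Let $c=a\oplus b$ lie in a box with $V$ points, and let $Z$ be its set of marked entries. Apply Lemma 2 to $c'=\tilde a\oplus\tilde b$ with $h=\Gamma+2$. For each $\lambda\in\Lambda$, put
$$Z_\lambda=Z\cap S(\lambda,\kappa h),\qquad w(z)=\sigma_{c'}(\lambda)+\lambda\cdot z-\tilde c(z).$$
At a support point, the envelope of $c'$ lies between $c(z)-2e$ and $c(z)+\Gamma$. Hence $|w|=O(h)$ on $Z_\lambda$. For $z=x+x'$,
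$$\tilde a_\lambda(x)+\tilde b_\lambda(x')-w(z)=\tilde c(z)-\tilde a(x)-\tilde b(x').\tag{4}$$
Use (F4) to compute
$$\big\{(z,\lceil-w(z)/e\rceil):z\in Z_\lambda\big\}+\big\{(-x',\lceil\tilde b_\lambda(x')/e\rceil):x'\in X'_\lambda\big\}.$$
Mark a support point $x$ of $a$ if this set contains some $(x,q)$ with $\tilde a_\lambda(x)+eq\le4e$. Mark entries of $b$ symmetrically.

The set $Z_\lambda-X'_\lambda$ lies in a lattice translate of $S_\lambda-S_\lambda$, and $q$ takes $O(h/e)$ values. By Lemma 2(ii), the time for all slopes together is $\tilde O(V\Gamma/e)$. Summing over the nodes as in Appendix B gives the stated bound.

Let $(x,x')$ be an exact best pair for some $z\in Z$, and choose $\lambda$ with $z\in Z_\lambda$. The value $\tilde a(x)+\tilde b(x')$ is within $\Gamma+2e\le h$ of the envelope of $c'$. So (1) gives $x\in X_\lambda$ and $x'\in X'_\lambda$. The right side of (4) is at most $2e$, and rounding adds at most $2e$. Therefore $x$ is marked, and likewise $x'$.

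Conversely, if $x$ is marked, then (4) is at most $4e$ for some $z\in Z$ and $x'=z-x$. Hence $a(x)+b(x')\ge c(z)-5e$.

A labelling that attains a root entry makes an exactly optimal choice at every operation, which proves (i). For (ii), follow the marks upwards from a marked belief entry to the root, and fill in all remaining subtrees optimally. Each level loses at most $2e+5e$. ∎

*Correctness.* For $t\ge0$, call a labelling *$t$-optimal* if it maximises $K(F(\mathbf y)-t,\mathbf G(\mathbf y))$ over all labellings of the original perturbed instance. Such a labelling has the largest score among those with the same statistics.

We claim that all $t$-optimal labellings with $t\le e$ survive stage $e$. By induction, those with $t\le2e$ are present when the stage starts. Let $\mathbf y$ be $t$-optimal with $t\le e$, and put $\mathbf l=\mathbf G(\mathbf y)$. For every root entry $\mathbf l'$,
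$$K(\tilde\mu(\mathbf l)+e,\mathbf l)\ge K(F(\mathbf y)-t,\mathbf l)\ge K(\mu(\mathbf l')-t,\mathbf l')\ge K(\tilde\mu(\mathbf l')-e,\mathbf l').$$
So $\mathbf l$ is marked, and Lemma 3(i) proves the claim. The case $t=0$ shows that Algorithm 2 always returns an optimum.

*Surviving labels are nearly optimal.* A marked root entry $\mathbf l$ satisfies
$$K(\mu(\mathbf l)+e,\mathbf l)\ge\max_{\mathbf l'}K(\mu(\mathbf l')-2e,\mathbf l').$$
A $2e$-optimal labelling is present at the start of the stage. The right side therefore equals the corresponding maximum over all original labellings. Put $\zeta=(7D+2)e$. By Lemma 3(ii), each surviving label is used by some $\mathbf y$ with
$$K(F(\mathbf y)+\zeta,\mathbf G(\mathbf y))\ge K(F(\mathbf y')-\zeta,\mathbf G(\mathbf y'))\quad\text{for all original }\mathbf y'.\tag{5}$$
This condition refers only to the perturbed instance and not to the history of the algorithm.

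*Few variables stay free.* Almost surely all labellings have distinct scores, so there is a unique $0$-optimal labelling $\mathbf y^*$. Fix a variable $m$ and condition on the perturbations of all other variables. Write $\xi_a$ for $\xi_{m,a}$. Let $K_a(v)$ be the largest key of a labelling with $y_m=a$ when $\xi_a$ is replaced by $v\in\mathbb R$. This function is increasing, and it does not depend on any perturbation of variable $m$.

Suppose that $m$ is free after stage $e$. Then some label $a$ other than $b=y^*_m$ survives. By optimality and (5),
$$K_a(\xi_a)<K_b(\xi_b),\qquad K_b(\xi_b-\zeta)\le K_a(\xi_a+\zeta).$$
So one of the following two events occurs:
$$K_a(\xi_a)<K_b(\xi_b)\le K_a(\xi_a+\zeta),\qquad K_b(\xi_b-\zeta)\le K_a(\xi_a+\zeta)<K_b(\xi_b).$$
Given $\xi_b$, the first event confines $\xi_a$ to an interval of length $\zeta$. Given $\xi_a$, the second confines $\xi_b$ to such an interval. Each event thus has probability at most $\phi\zeta$. Summing over $a$, $b$ and $m$, the number $n_e$ of free variables after stage $e$ satisfies
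$$\mathbb E[n_e]\le2N^2M\phi\zeta=\tilde O(\phi Me).$$

*Running time.* The first stage costs $\tilde O(BM^P)$, and $\phi\ge1/2$. Since $n^P\le M^{P-1}n$, each later stage $e$ has expected cost
$$\tilde O\big(B\,M^{P-1}\,\mathbb E[n_{2e}]/e\big)=\tilde O(B\phi M^P).$$
There are $O(\log M)$ stages. On the $n$ variables left at the end, the algorithm of [1] costs $O(n^{2P+1})$. The expectation of this cost is at most $M^{2P}\cdot\tilde O(\phi M2^{-J})=\tilde O(\phi)$. ∎
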